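\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\wb}{\boldsymbol{\omega}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\fn}{\|f\|_{\Fc(\rho)}}

\title{A Short Proof of the $H^1$ Error Bound\\ for Random Feature Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature networks solve partial differential equations (PDEs) in the span of $N$ randomly drawn functions. Chen, Liao, and Zhong recently gave a high-probability bound on their $H^1$ approximation error, using truncation, Bernstein's inequality, a bound on the derivatives of the features, and an earlier $L^2$ theorem. We replace all of this by one variance computation and Markov's inequality: the features are divided into independent blocks, and the best block is kept. The resulting error is of order $\sqrt{\log(2/\delta)/N}$, needs no uniform derivative bound, and is optimal up to an absolute constant. It yields their inequality, with the same constants, under a normalization that their proof uses but their statement omits. A counterexample shows that the inequality is false without a normalization.
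\end{abstract}

\section{Introduction}\label{sec:intro}
Many machine learning solvers for PDEs fit a neural network to the residual of the equation. In a random feature network \cite{RR07}, the hidden layer is drawn at random and only the output coefficients are fitted. This simplifies training, but it confines the solver to a random subspace. Since the equation involves derivatives, one needs to know how close this subspace comes to the solution in a Sobolev norm.

The main theorem of Chen, Liao, and Zhong \cite[Theorem~3.4]{CLZ} addresses this question in $H^1$. Its proof truncates the coefficients of a Monte Carlo sum, estimates the resulting bias, and restricts to an event on which the sampled features have bounded derivatives. It then applies Bernstein's inequality to each partial derivative at each point, integrates, and adds an $L^2$ estimate from \cite{Liao}.

Our aim is to show that none of these steps is needed. They serve to make one particular sum concentrate, whereas the theorem asks only that \emph{some} combination of the features be accurate. By Markov's inequality, a block of features gives an accurate combination with constant probability. Disjoint blocks are independent, and one successful block is enough, because all other coefficients may be set to zero.

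This paper makes three contributions:
\begin{itemize}
\item[(I)] we give a short, self-contained proof of an $H^1$ bound with fewer hypotheses and a better dependence on $N$ and on the failure probability $\delta$ (Theorem~\ref{thm:main});
\item[(II)] we deduce the inequality of \cite{CLZ} with its constants, and make explicit the normalization on which it depends (Corollary~\ref{cor:CLZ});
\item[(III)] we show that the statement in \cite{CLZ} is false if no normalization is imposed, and that our bound is sharp up to a constant (Propositions~\ref{prop:counter} and~\ref{prop:sharp}).
\end{itemize}
Section~\ref{sec:bg} describes the setting and Section~\ref{sec:main} contains the proof. Section~\ref{sec:ex} gives the two examples, on which the proof does not depend, and Section~\ref{sec:end} concludes.

\subsection{Related Work}
Approximating a mean in a Hilbert space by a random average is Maurey's argument \cite{Pisier}, which Barron \cite{Barron} applied to neural networks. Sobolev versions for random networks appear in \cite{NS,DMSW}. These are bounds in expectation, and a direct use of Markov's inequality turns them into bounds that grow like a power of $1/\delta$.

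Logarithmic dependence on $1/\delta$ is usually obtained from an exponential concentration inequality. Rahimi and Recht \cite{RR08} use McDiarmid's inequality, for bounded coefficients and features. Lanthaler and Nelsen \cite{LN} allow square-integrable coefficients by combining truncation with a vector-valued Bernstein inequality, and \cite{Liao,CLZ} take the same route. Faster rates are known under additional spectral or smoothness assumptions and suitable sampling distributions \cite{Bach,MY,CLP}.

Raising the confidence of an estimate by independent repetition is also classical. It underlies the median-of-means method \cite{NY,LM}. Our situation is easier than mean estimation, since the target may be used to select a block. The closest precedent we know is Hayakawa \cite[Remark~7]{Hayakawa}, who keeps the best of several independent blocks to reduce the failure probability of a kernel quadrature bound. Thus neither of our two ingredients is new. What we add is the observation that together they give the whole $H^1$ theorem.

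\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. The domain $X\subset\R^d$ has finite Lebesgue measure $|X|$. Functions may be real or complex valued. The Sobolev space $H^1=H^1(X)$ is the separable Hilbert space with norm $\|v\|_{H^1}^2=\|v\|_{L^2(X)}^2+\|\nabla v\|_{L^2(X)}^2$. For $\delta\in(0,1)$ we put
\[
L=\log(2/\delta),\qquad\text{so that } L>1/2 .
\]

\section{Background}\label{sec:bg}
This section recalls the function class and the estimate of \cite{CLZ}.

\subsection{Random Features}\label{sec:RF}
Let $\rho$ be a probability measure on the space of parameters $\wb$. Let $\varphi(\xb,\wb)$ be jointly measurable and weakly differentiable in $\xb$, with $|\varphi|\le1$. Standard examples are $\exp(\mathrm{i}\langle\wb,\xb\rangle)$ and $\cos(\langle\wb,\xb\rangle+b)$, where the phase $b$ counts as part of the parameter. The class $\Fc(\rho)\cap\widetilde\Fc(\rho)$ of \cite{CLZ} consists of the functions
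\[
f(\xb)=\int\alpha(\wb)\varphi(\xb,\wb)\,d\rho(\wb)
\]
for which both
\[
\fn^2=\int|\alpha(\wb)|^2\,d\rho(\wb)
\quad\text{and}\quad
M^2=\int|\alpha(\wb)|^2\,\|\nabla\varphi(\cdot,\wb)\|_{L^2(X)}^2\,d\rho(\wb)
\]
are finite. As in \cite{CLZ}, the two quantities refer to one fixed $\alpha$.

All that we use about such an $f$ is that the $H^1$-valued random variable $Z=\alpha(\wb)\varphi(\cdot,\wb)$, with $\wb\sim\rho$, satisfies
\begin{equation}\label{eq:moments}
\E Z=f,\qquad \E\|Z\|_{H^1}^2\le R^2:=|X|\,\fn^2+M^2 .
\end{equation}
The inequality follows from $|\varphi|\le1$. For the routine points of measure theory, consider the functionals $\ell(v)=\int_Xv\psi$ with $\psi\in L^2(X)$. They separate the points of $H^1$, so they are dense in its dual. By Fubini's theorem, each $\ell(Z)$ is measurable and has mean $\ell(f)$. Hence $Z$ is measurable in the separable space $H^1$, and its mean there is $f$. In particular, $f\in H^1$.

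\subsection{The Estimate of Chen, Liao, and Zhong}
Draw $\wb_1,\dots,\wb_N$ independently from $\rho$. A random feature network is a function
\begin{equation}\label{eq:network}
f^\sharp(\xb)=\sum_{k=1}^Nc_k^\sharp\,\varphi(\xb,\wb_k),
\end{equation}
whose coefficients may depend on the target and on the sample. Theorem~3.4 of \cite{CLZ} assumes a number $B_N(\delta)>0$ such that
\begin{equation}\label{eq:event}
\Pb(\epsilon_N(\delta))\ge1-\frac\delta2,
\qquad
\epsilon_N(\delta)=\Big\{\max_{k\in[N]}\max_{i\in[d]}\sup_{\xb\in X}|\partial_{x_i}\varphi(\xb,\wb_k)|\le B_N(\delta)\Big\}.
\end{equation}
It asserts that, with probability at least $1-\delta$, some network \eqref{eq:network} satisfies
\begin{equation}\label{eq:CLZ}
\|f-f^\sharp\|_{H^1}\le\frac{12\fn L\sqrt{|X|}}{\sqrt N}+\frac{12MB_N(\delta)\fn L\sqrt{|X|}}{\sqrt N}.
\end{equation}
When $f$ is multiplied by a constant, the best error scales linearly but the last term scales quadratically. This is why \eqref{eq:CLZ} needs a normalization.

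\section{Main Results}\label{sec:main}
We first prove a bound that scales correctly and does not assume \eqref{eq:event}. We then derive \eqref{eq:CLZ} from it.

\subsection{Approximation Error}

\begin{theorem}[Approximation error in $H^1$]\label{thm:main}
Let $f\in\Fc(\rho)\cap\widetilde\Fc(\rho)$, $N\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta/2$, there is a network \eqref{eq:network} such that
\begin{equation}\label{eq:main}
\|f-f^\sharp\|_{H^1}\le2\sqrt{\frac{\big(|X|\,\fn^2+M^2\big)\log(2/\delta)}{N}} .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $R>0$, since otherwise $f=0$. Let $q=\lceil L\rceil$ and $m=\lfloor N/q\rfloor$, and fix disjoint sets $I_1,\dots,I_q\subset[N]$ of size $m$. With $Z_k=\alpha(\wb_k)\varphi(\cdot,\wb_k)$, define
\[
g_j=\frac1{m+1}\sum_{k\in I_j}Z_k,\qquad j\in[q].
\]
These are independent networks of the form \eqref{eq:network}. (Dividing by $m+1$ lets us include the case $m=0$.)

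In the sum $(m+1)(f-g_j)=f+\sum_{k\in I_j}(f-Z_k)$, the terms $f-Z_k$ are independent and centered, so all cross terms in the squared norm have mean zero. Each of the $m+1$ terms has second moment at most $R^2$, because $\|f\|_{H^1}^2+\E\|f-Z\|_{H^1}^2=\E\|Z\|_{H^1}^2\le R^2$ by \eqref{eq:moments}. Hence
\[
\E\|f-g_j\|_{H^1}^2\le\frac{R^2}{m+1}\le\frac{qR^2}{N}.
\]
By Markov's inequality and independence,
\[
\Pb\Big(\|f-g_j\|_{H^1}^2>\frac{4LR^2}{N}\ \text{ for all } j\in[q]\Big)
\le\Big(\frac q{4L}\Big)^q\le e^{-L}=\frac\delta2 .
\]
The second inequality is $e^u\le4u$ for $u=L/q\in[1/2,1]$, which holds at both endpoints and hence on the interval by convexity. Take for $f^\sharp$ the $g_j$ closest to $f$.
\end{proof}

\subsection{Recovering the Earlier Estimate}

\begin{corollary}[Theorem 3.4 of \cite{CLZ}, with its normalization]\label{cor:CLZ}
In the setting of Theorem~\ref{thm:main}, let $B_N(\delta)$ satisfy \eqref{eq:event} and
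\begin{equation}\label{eq:norm}
B_N(\delta)\,\fn\sqrt{|X|\,L}\ge1/6 .
\end{equation}
Then, with probability at least $1-\delta$, the event $\epsilon_N(\delta)$ occurs and some network \eqref{eq:network} satisfies \eqref{eq:CLZ}.
\end{corollary}

\begin{proof}
The right side of \eqref{eq:main} is at most $2\sqrt L\,\big(\sqrt{|X|}\,\fn+M\big)/\sqrt N$. In the first term use $2\sqrt L\le12L$. In the second use $2\sqrt L\le12B_N(\delta)\fn L\sqrt{|X|}$, which is \eqref{eq:norm}. Finally, \eqref{eq:main} and $\epsilon_N(\delta)$ each fail with probability at most $\delta/2$.
\end{proof}

The following remarks compare these statements with \cite{CLZ}.

\begin{remark}
Condition \eqref{eq:norm} excludes no nonzero target, no feature distribution, and no value of $N$ or $\delta$. It only bounds the constant $B_N(\delta)$ from below, and \eqref{eq:event} remains true when that constant is increased.

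The proof in \cite{CLZ} relies on such a condition as well. Its final estimate for a partial derivative uses
\[
M_i\fn+4M_i\fn B_N(\delta)L+M_i\sqrt{2L}\le12M_iB_N(\delta)\fn L,
\]
where $M_i^2=\int|\alpha(\wb)\,\partial_{x_i}\varphi(\xb,\wb)|^2d\rho(\wb)$. Unless $M_i=0$, this forces
\begin{equation}\label{eq:tacit}
B_N(\delta)\fn\sqrt L\ge\sqrt2/8>1/6,
\end{equation}
which implies \eqref{eq:norm} when $|X|\ge1$. The two conditions differ by a factor $\sqrt{|X|}$ because that proof identifies $M^2$ with $\sum_iM_i^2$, whereas by definition $M^2=\int_X\sum_iM_i^2$. If the $M$ in \eqref{eq:CLZ} is read as the pointwise quantity $\overline M=\sup_{\xb}(\sum_iM_i^2)^{1/2}$, then $M\le\sqrt{|X|}\,\overline M$, and our proof gives \eqref{eq:CLZ} under \eqref{eq:tacit} for every $X$.
\end{remark}

\begin{remark}
Removing $B_N(\delta)$ improves the rate. Fix $\delta$ and a nonconstant $f$, and consider Fourier features. For Gaussian frequencies, $B_N(\delta)$ is at least of order $\sqrt{\log N}$. For Cauchy frequencies it is at least of order $N$, so the right side of \eqref{eq:CLZ} does not tend to zero. In both cases \eqref{eq:norm} holds for all large $N$, and \eqref{eq:main} is of order $N^{-1/2}$.
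\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} works unchanged in $H^s(X)$, provided that $R^2=\int|\alpha(\wb)|^2\|\varphi(\cdot,\wb)\|_{H^s}^2\,d\rho(\wb)$ is finite. It also controls the coefficients, which the training loss of \cite{CLZ} penalizes. The coefficient vector $\cb_j$ of $g_j$ satisfies $\E\|\cb_j\|_2^2=m\fn^2/(m+1)^2\le q\fn^2/N$. For fixed $\lambda\ge0$, applying Markov's inequality to $\|f-g_j\|_{H^1}^2+\lambda\|\cb_j\|_2^2$ therefore gives, with probability at least $1-\delta/2$, a network with
\[
\|f-f^\sharp\|_{H^1}^2+\lambda\|\cb^\sharp\|_2^2\le\frac{4L\big(R^2+\lambda\fn^2\big)}{N}.
\]
\end{remark}

\section{Examples}\label{sec:ex}
Two one-dimensional examples show the limits of what can be proved.

\subsection{Need for a Normalization}
Without \eqref{eq:norm}, the estimate \eqref{eq:CLZ} fails even for Gaussian cosine features and the value of $B_N(\delta)$ proposed for them in \cite{CLZ}.

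\begin{proposition}\label{prop:counter}
Fix $N\ge1$ and $\delta\in(0,1)$. On $X=(0,1)$, take the features $\cos(\omega x+b)$, with $\omega\sim\mathcal N(0,\sigma^2)$ and an independent $b$ uniform on $[0,2\pi]$. Then $B_N(\delta)=\sigma\sqrt{2\log(4N/\delta)}$ satisfies \eqref{eq:event}. However, there are targets $f=f_\sigma\in\Fc(\rho)\cap\widetilde\Fc(\rho)$ for which the probability that some network satisfies \eqref{eq:CLZ} tends to $0$ as $\sigma\to\infty$.
\end{proposition}

\begin{proof}
The Gaussian tail bound gives $\Pb(|\omega|>B_N(\delta))\le\delta/(2N)$, and \eqref{eq:event} follows. The coefficient $\alpha=2\cos b$ represents $h(x)=e^{-\sigma^2x^2/2}$, with $\|h\|_{\Fc(\rho)}=\sqrt2$ and a finite, positive value of $M$. Let $f=\eta h$, where $\eta>0$ is chosen so that $MB_N(\delta)=1$ for $f$. The right side of \eqref{eq:CLZ} is then $24\sqrt2\,\eta L/\sqrt N$.

Write $\omega_k=\sigma\xi_k$ with $\xi_k$ standard normal. The derivative of every network lies in the span of the functions $u_k(x)=\sin(\sigma\xi_kx+b_k)$. Let $D_\sigma$ be the $L^2(0,1)$ distance from $h'$ to this span. Then \eqref{eq:CLZ} requires $D_\sigma\le24\sqrt2L/\sqrt N$, so it suffices to show that $D_\sigma\to\infty$ almost surely.

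Almost surely the numbers $|\xi_k|$ are distinct and nonzero. By the product-to-sum formula, the Gram matrix $\mathbf G$ of the $u_k$ then tends to $\frac12\mathbf I_N$. The numbers $v_k=\langle h',u_k\rangle_{L^2}$ satisfy $|v_k|\le\int_0^1|h'|\le1$. Hence, for all large $\sigma$,
\[
D_\sigma^2=\|h'\|_{L^2}^2-\mathbf v^\top\mathbf G^{-1}\mathbf v
\ge\sigma\int_0^\sigma y^2e^{-y^2}\,dy-4N,
\]
which tends to infinity.
\end{proof}

\subsection{Sharpness of the Rate}
The constant $2$ in \eqref{eq:main} cannot be replaced by any number below $1/\sqrt2$.

\begin{proposition}\label{prop:sharp}
Let $\delta\in(0,1)$ and $N\ge L$. There are $X$, $\varphi$, $\rho$, and $f\ne0$ as in Section~\ref{sec:RF} such that, with probability greater than $\delta/2$, every network satisfies $\|f-f^\sharp\|_{H^1}\ge R\sqrt{L/(2N)}$.
\end{proposition}

\begin{proof}
Take $X=(0,2\pi)$, $\varphi(x,\omega)=e^{\mathrm i\omega x}$, and $p=L/(2N)\le1/2$. Let $\rho$ give mass $p$ to $1$ and mass $1-p$ to $0$, and set $\alpha(1)=1/p$ and $\alpha(0)=0$. Then $f(x)=e^{\mathrm ix}$ and $R^2=4\pi/p$. With probability $(1-p)^N>e^{-2pN}=\delta/2$, all sampled features are constant. Since $f$ is orthogonal to constants in $H^1$, the error is then at least $\|f\|_{H^1}=\sqrt{4\pi}=R\sqrt p$.
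\end{proof}

\section{Conclusions}\label{sec:end}
The high-probability $H^1$ bound for random feature networks follows from a second moment and the freedom to discard features. The argument gives the optimal order $\sqrt{\log(2/\delta)/N}$ under these hypotheses, and it recovers the estimate of \cite{CLZ} once that estimate is normalized. Like the original, our result concerns the best network in the sampled span. Bounding the error of a trained solver requires, in addition, stability of the PDE and control of the collocation and optimization errors.

\end{document}
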